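\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Threshold for Freely Varying Operator Weights in the Forward--Backward Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxation parameter of the forward--backward method can be replaced with a sequence of symmetric matrices with eigenvalues in an interval $[\alpha,\beta]\subset\,]0,1]$. The existing convergence theorem for this scheme places a summability condition on the changes of these matrices. We determine when that condition can be removed. Let $\tau$ be the step size and $L$ the Lipschitz constant of the gradient. For $\tau L\le 2-\beta/2$, the fixed-point residual tends to zero for all solvable convex problems and all such sequences if and only if $\alpha$, $\beta$, and $\tau L$ satisfy an explicit inequality. When the inequality fails, the iterates can circle forever around the unique solution of a lasso problem with eight variables. For $\tau=1/L$, the interval $[1/24,1]$ is safe and the interval $[1/25,1]$ is not, and the supremum of the safe ratios $\beta/\alpha$ is $17+12\sqrt2$.
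\end{abstract}

\section{Introduction}

\subsection{Background}

A standard model in signal recovery is
\begin{equation}\label{eq:problem}
\underset{\x\in\R^n}{\text{minimize}}\quad f(\x)+g(\x),
\end{equation}
where $f:\R^n\to\R$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous, and convex. We assume throughout that the set $S$ of solutions is nonempty. The best-known instance is the \emph{lasso}, in which $f=\frac12\|\mathbf H\cdot-\y\|^2$, $g=\mu\|\cdot\|_1$, and $L=\|\mathbf H\|^2$. Given a step size $\tau\in\,]0,2/L[$, define the \emph{forward--backward operator} and its \emph{residual} by
\[
R(\x)=\prox_{\tau g}\big(\x-\tau\nabla f(\x)\big),\qquad G=\Id-R .
\]
The zeros of $G$ are the points of $S$. For any fixed $\lambda\in\,]0,1]$, the iteration $\x^{k+1}=\x^k-\lambda G(\x^k)$ converges to one of them~\cite[Theorem 25.8]{BC}.

Motivated by semismooth Newton methods, Sim\~oes, Bioucas-Dias, and Almeida~\cite{SBA} replaced $\lambda$ with symmetric matrices, which we call \emph{weights}:
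\begin{equation}\label{eq:iter}
\x^{k+1}=\x^k-\Lambda^kG(\x^k),\qquad \alpha\,\Id\preceq\Lambda^k\preceq\beta\,\Id .
\end{equation}
Their Theorem~1 gives convergence for every nonexpansive $R$ with a fixed point, provided that $0<\alpha\le\beta<1$ and
\begin{equation}\label{eq:variation}
(1+\eta^k)\Lambda^{k+1}\succeq\Lambda^k\quad\text{for some }\eta^k\ge0\text{ with }\textstyle\sum_k\eta^k<+\infty .
\end{equation}
Condition~\eqref{eq:variation} comes from the variable-metric Fej\'er theory of Combettes and V\~u~\cite{CV13,CV14}, which also underlies recent guarantees for learned metrics~\cite{SO}. It is awkward to enforce when each weight is computed from the current iterate, and weakening the assumptions on the weights is left as an open direction in~\cite{SBA}.

Other ways of using matrices in the forward--backward method avoid~\eqref{eq:variation} by changing the algorithm. If the matrix is placed inside the proximal subproblem, one obtains a descent direction for $f+g$~\cite{TY}, but the subproblem is in general harder. If the Euclidean proximal operator is kept, general directions can be safeguarded by a line search~\cite{STP,TP}, or the scaling can be adapted online using the forward--backward envelope~\cite{ZGU}. These results do not say whether the plain iteration~\eqref{eq:iter} needs~\eqref{eq:variation}.

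\subsection{Contributions}

We study~\eqref{eq:iter} with no relation between successive weights. Let $s=\tau L$. For $\beta\le1$ and $s\le2-\beta/2$, a range that contains every $s\le3/2$, we find exactly the intervals $[\alpha,\beta]$ for which $G(\x^k)\to\mathbf 0$ is guaranteed. The result has two parts.

The first is a family of lasso problems and rotating weights for which the iterates stay at a constant distance from the solution. It shows, in particular, that~\eqref{eq:variation} cannot be dropped for any $s\in\,]0,2[$ once
\begin{equation}\label{eq:kappa}
\frac\beta\alpha\ \ge\ \kappa^*(s):=\left(\frac{\sqrt{1+s}+1}{\sqrt{1+s}-1}\right)^{2},
\end{equation}
however small the weights are. The second part shows that, in the stated range, these examples are the worst among all convex problems in all dimensions. Whenever they do not apply, the residuals are square-summable. The iterates then approach $S$ if $S$ is bounded, and they converge linearly on every lasso problem. We are not aware of an earlier exact criterion for~\eqref{eq:iter}.

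\subsection{Notation and outline}

Bold letters denote vectors and data matrices, and superscripts on vectors and weights count iterations. We write $\dist(\x,S)$ for the Euclidean distance from $\x$ to $S$, and $\bar z$ for the complex conjugate of $z$. In the proofs, we replace $f$ and $g$ with $\tau f$ and $\tau g$. This leaves $G$ unchanged and lets us assume that $\tau=1$ and $L=s$.

Section~\ref{sec:mult} reviews the inequalities for periodic sequences on which our analysis rests. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:example} works out an example and discusses the scope of the results, and Section~\ref{sec:concl} contains closing remarks.

\section{Cyclic monotonicity and multipliers}\label{sec:mult}

Subgradient inequalities summed around a cycle can be written in the frequency domain. The resulting \emph{multipliers} are classical in control theory~\cite{ZF,WB}, and Lessard, Recht, and Packard applied them to optimization algorithms~\cite{LRP}. We include a proof of the version that we need.

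For $z$ on the unit circle, put
\begin{equation}\label{eq:delta}
\delta=1-z,\qquad t=|\delta|^2=\delta+\bar\delta\in[0,4].
\end{equation}
Let $\mathcal M$ be the convex cone of functions $m(z)=\sum_{j\in\mathbb Z}c_j(1-z^j)$ with $c_j\ge0$ and $\sum_jc_j<+\infty$. It is closed under conjugation, and it contains $\delta$, $\bar\delta$, and $t$. Moreover,
\begin{equation}\label{eq:geom}
\frac{\delta}{1+\theta\delta}\in\mathcal M\qquad\text{for all }\theta>0 .
\end{equation}
Indeed, $(1+\theta\delta)^{-1}=\sum_{j\ge0}\pi_jz^j$, where the numbers $\pi_j=\theta^j/(1+\theta)^{j+1}$ add up to one, so that $\theta\delta/(1+\theta\delta)=\sum_j\pi_j(1-z^j)$.

We expand an $N$-periodic sequence as $\x^k=\sum_z\hat\x(z)z^k$, where $z$ runs over the $N$-th roots of unity, and we denote the coordinates of $\hat\x$ by $\hat x_i$.

\begin{lemma}\label{lem:mult}
Let $\{\x^k\}$ be any $N$-periodic sequence in $\R^n$. Put $\ba^k=\nabla f(\x^k)$, $\p^k=R(\x^k)$, and $\bb^k=\x^k-\ba^k-\p^k$. Then, for all $m\in\mathcal M$,
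\[
\sum_{z,i}\re\big[m\,(\hat x_i-\hat a_i/s)\,\overline{\hat a_i}\big]\ge0,\qquad
\sum_{z,i}\re\big[m\,\hat p_i\,\overline{\hat b_i}\big]\ge0 .
\]
\end{lemma}

\begin{proof}
It suffices to consider $m=1-z^j$. Since $\bb^k\in\partial g(\p^k)$, we have $\langle\bb^k,\p^k-\p^{k+j}\rangle\ge g(\p^k)-g(\p^{k+j})$. Summing over a period and applying Parseval's identity gives the second inequality. By~\cite[Theorem 2.1.5]{N},
\[
\langle\ba^k,\x^k-\x^{k+j}\rangle\ge f(\x^k)-f(\x^{k+j})+\tfrac1{2s}\|\ba^k-\ba^{k+j}\|^2 .
\]
The sum of the right-hand side over a period is $\frac1s\sum_k\langle\ba^k,\ba^k-\ba^{k+j}\rangle$, and the first inequality follows in the same way.
\end{proof}

\section{A threshold for freely varying weights}\label{sec:main}

We first state the results. We then construct the examples, prove an inequality for closed paths, and derive convergence from it.

\subsection{Safe intervals}

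\begin{definition}[Safe interval]
An interval $[\alpha,\beta]$ is \emph{safe} for $s$ if $G(\x^k)\to\mathbf0$ for every problem~\eqref{eq:problem} with $\tau L=s$, in every dimension, and for every sequence satisfying~\eqref{eq:iter}.
\end{definition}

For $s\in\,]0,2[$ and $0<\alpha\le\beta<\min\{2,2/s\}$, put
\[
\sigma=\alpha+\beta,\qquad\gamma=\alpha\beta,\qquad\Delta=s^2(\beta-\alpha)^2=s^2(\sigma^2-4\gamma),
\]
\[
P(t)=\gamma+\Big(1-\frac\sigma2\Big)t,\qquad Q(t)=\gamma s^2+\Big(1-\frac{\sigma s}2\Big)t,
\]
and
\begin{equation}\label{eq:Theta}
\Psi_\pm(t)=8P(t)\left(1-\frac{\sigma s}4\pm\sqrt{\frac{Q(t)}t}\right),\qquad
\Theta=\min_{0<t\le4}\Psi_+(t).
\end{equation}
The affine functions $P$ and $Q$ are positive on $[0,4]$, because $P(4)=(2-\alpha)(2-\beta)$ and $Q(4)=(2-\alpha s)(2-\beta s)$. Also, $\sigma s<4$. Hence $\Psi_+$ is positive and tends to $+\infty$ as $t\to0$, locally uniformly in $(\alpha,\beta)$. It follows that $\Theta$ is attained, positive, and continuous in $(\alpha,\beta)$.

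The threshold is the equation $\Delta=\Theta$. On it, the residual satisfies the following inequality along arbitrary closed paths, which need not be generated by the algorithm.

\begin{proposition}\label{prop:loop}
Let $s\in\,]0,2[$ and $0<\alpha<\beta<\min\{2,2/s\}$. Suppose that $\Delta=\Theta$ and
\begin{equation}\label{eq:side}
\sigma<2,\qquad\Delta<4P(4)\big((2-s)\sigma-\gamma\big).
\end{equation}
For a problem~\eqref{eq:problem} with $\tau L=s$, define the cost
\begin{equation}\label{eq:cost}
c(\x,\y)=\big\langle\x-\y-\alpha G(\x),\ \x-\y-\beta G(\x)\big\rangle .
\end{equation}
Then $\sum_{k=0}^{N-1}c(\x^k,\x^{k+1})\ge0$ for all $N\ge1$ and all $\x^0,\dots,\x^N\in\R^n$ with $\x^N=\x^0$.
\end{proposition}

\begin{theorem}\label{th:main}
Let $0<\alpha\le\beta\le1$ and $s=\tau L\in\,]0,2[$.
\begin{enumerate}
\item[(i)] Suppose that $\Delta\ge\Theta$. Then there is a lasso problem with $\mathbf H\in\R^{2\times8}$, $\|\mathbf H\|^2=L$, and a unique solution $\x^*$, for which~\eqref{eq:iter} has trajectories along which $\|\x^k-\x^*\|$ and $\|G(\x^k)\|$ are positive constants. They can start arbitrarily close to $\x^*$.
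\item[(ii)] Suppose that $\Delta<\Theta$ and $s\le2-\beta/2$. Then there is a constant $C$, depending only on $\alpha$, $\beta$, and $s$, such that, for every problem~\eqref{eq:problem} and every sequence satisfying~\eqref{eq:iter},
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|G(\x^k)\|^2\le C\dist(\x^0,S)^2 .
\end{equation}
If $S$ is bounded, then $\dist(\x^k,S)\to0$. If $G$ is piecewise affine, as it is for the lasso, then $\{\x^k\}$ converges R-linearly to a point of $S$.
\end{enumerate}
In particular, for $s\le2-\beta/2$, the interval $[\alpha,\beta]$ is safe if and only if $\Delta<\Theta$.
\end{theorem}

The criterion has a closed form in two cases.

\begin{corollary}\label{cor:one}
Let $\tau=1/L$ and $0<\alpha\le\beta\le1$. Then $[\alpha,\beta]$ is safe if and only if
\begin{equation}\label{eq:one}
\big[(\beta-\alpha)^2-2\alpha\beta(4-\alpha-\beta)\big]^3<216\,\alpha^2\beta^2(2-\alpha-\beta)(\beta-\alpha)^2 .
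\end{equation}
\end{corollary}

\begin{corollary}\label{cor:ratio}
Let $s\in\,]0,2[$, let $\kappa\ge1$, and let $\kappa^*(s)$ be as in~\eqref{eq:kappa}. If $\kappa\ge\kappa^*(s)$, then $[\beta/\kappa,\beta]$ is not safe for any $\beta\in\,]0,1]$. If $\kappa<\kappa^*(s)$, then it is safe for all sufficiently small $\beta>0$.
\end{corollary}

\subsection{A lasso problem on which the iteration fails}\label{sec:lasso}

We begin by describing the steps that a weight can produce.

\begin{lemma}\label{lem:ball}
Let $\bv\ne\mathbf0$. There is a symmetric $\Lambda$ with $\alpha\,\Id\preceq\Lambda\preceq\beta\,\Id$ and $\Lambda\bv=\bd$ if and only if $\langle\bd-\alpha\bv,\bd-\beta\bv\rangle\le0$.
\end{lemma}

\begin{proof}
The inequality is equivalent to $r:=\|\bd-\frac\sigma2\bv\|/\|\bv\|\le\frac{\beta-\alpha}2$, which is clearly necessary. Conversely, there is a symmetric orthogonal matrix $U$, either a reflection or the identity, such that $rU\bv=\bd-\frac\sigma2\bv$. Take $\Lambda=\frac\sigma2\Id+rU$.
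\end{proof}

We look for a rotating trajectory in a complexified problem. This device is familiar from complex stability radii~\cite{HP} and from the cycles constructed for the heavy-ball method in~\cite{GTD}. Here and in Section~\ref{sec:closed}, we abbreviate
\[
k_0=1-\sigma/2\in[0,1[,\qquad k_1=1-\sigma s/2<1,\qquad k_2=1-\sigma s/4\in\,]0,1[ .
\]

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
\emph{The frequency.} As $t$ increases from $0$ to $4$, the quantity $\rho=\sqrt{Q(t)/t}=\sqrt{k_1+\gamma s^2/t}$ decreases from $+\infty$ to a number smaller than $1$. In terms of $\rho$,
\begin{equation}\label{eq:rho}
\Psi_+=8\gamma\Big(1+\frac{k_0s^2}{\rho^2-k_1}\Big)(\rho+k_2).
\end{equation}
For $\rho>1$,
\[
\frac1{8\gamma}\frac{d\Psi_+}{d\rho}=1-k_0s^2\,\frac{\rho^2+2k_2\rho+k_1}{(\rho^2-k_1)^2}\ge1-\frac{s^2}{(\rho-1)^2},
\]
so a minimizer has $\rho\le1+s$. We may therefore fix $t\in\,]0,4]$ with
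\begin{equation}\label{eq:choice}
\Psi_+(t)\le\Delta,\qquad\rho<3 .
\end{equation}
Choose $z$ and $\delta$ as in~\eqref{eq:delta}, write $P=P(t)$ and $Q=Q(t)$, and let $h=2(t-P)-\sigma s\delta$. Since $|h|^2=4(t-P)^2-2\sigma st(t-P)+\sigma^2s^2t$, we have
\begin{equation}\label{eq:h}
|h|^2-\big(2P+2\sqrt{tQ}\big)^2=t\big(\Delta-\Psi_+(t)\big)\ge0 .
\end{equation}
In particular, $h\neq0$. Put $\omega=-\bar h/|h|$.

\emph{The problem.} Let $\zeta=\sqrt{\rho/3}<1$ and $\bc=(1,\zeta,\zeta,\zeta)$, so that $\|\bc\|^2=1+\rho$. On $\R^4$, consider
\[
f(\x)=\frac{s}{2(1+\rho)}\Big(\bc^\top\x-1-\frac{1+\rho}s\Big)^2,\qquad g(\x)=\|\x\|_1 .
\]
The Lipschitz constant of $\nabla f$ is $s$. The point $\x^*=(1,0,0,0)$ is a solution, since $-\nabla f(\x^*)=\bc\in\partial g(\x^*)$. As $f$ is a strictly convex function of $\bc^\top\x$, every solution has $\bc^\top\x=1$, and hence $\|\x\|_1=1$. Because $\zeta<1$, this forces $\x=\x^*$.

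Near $\x^*-\nabla f(\x^*)=(2,\zeta,\zeta,\zeta)$, the operator $\prox_g$ subtracts $1$ from the first coordinate and sets the others to zero. Thus, for small $\bu$,
\begin{equation}\label{eq:local}
G(\x^*+\bu)=\Big(\frac{s}{1+\rho}\,\bc^\top\bu,\ u_2,\ u_3,\ u_4\Big).
\end{equation}
The sum of two copies of this problem, in separate variables, is a lasso problem with a $2\times8$ matrix. We again denote its unique solution by $\x^*$. Identify $\R^8$ with $\mathbb C^4$ by regarding the two copies as real and imaginary parts. Then~\eqref{eq:local} holds for small complex $\bu$.

\emph{The trajectory.} Let
\[
u_1=1+\rho\omega,\qquad u_2=u_3=u_4=\zeta(1-\omega),\qquad\bv=(s,u_2,u_3,u_4).
\]
Then $\bc^\top\bu=1+\rho$. For small $\varepsilon>0$, the points $\x^k=\x^*+\varepsilon z^k\bu$ therefore satisfy
\[
G(\x^k)=\varepsilon z^k\bv,\qquad\x^k-\x^{k+1}=\varepsilon z^k\delta\bu .
\]
In the real scalar product of $\R^8$,
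\begin{align*}
\langle\delta\bu-\alpha\bv,\delta\bu-\beta\bv\rangle
&=t|1+\rho\omega|^2-\sigma s\re[\delta(1+\rho\omega)]+\gamma s^2+\rho P|1-\omega|^2\\
&=Q+t\rho^2+2\rho P+\rho\re(h\omega)\\
&=\rho\big(2\sqrt{tQ}+2P-|h|\big),
\end{align*}
which is nonpositive by~\eqref{eq:h}. Lemma~\ref{lem:ball} provides a weight $\Lambda^0$ with $\Lambda^0\bv=\delta\bu$. Let $Z$ be the orthogonal matrix of multiplication by $z$. The weights $\Lambda^k=Z^k\Lambda^0Z^{-k}$ have the same eigenvalues as $\Lambda^0$, and $\{\x^k\}$ satisfies~\eqref{eq:iter} with them.
\end{proof}

\subsection{The inequality for closed paths}

The frequency used in the example also determines two multipliers that rule out anything worse.

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
\emph{Step 1: a polynomial with a double zero.} Let $t_0$ be a minimizer in~\eqref{eq:Theta}. Define $\nu=2\sigma sP(t_0)/\Delta>0$ and the polynomials
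\begin{align*}
W(t)&=4\nu^2+(1-\nu^2)t,\\
J(t)&=\Delta\,W(t)+4\sigma sP(t)\big(t-(4-t)\nu\big)+16P(t)\big(P(t)-t\big).
\end{align*}
Completing the square in $\nu$ and using $\Delta=s^2(\sigma^2-4\gamma)$, we obtain, for $0<t\le4$,
\begin{align}
\Delta\,J&=(4-t)(\Delta\nu-2\sigma sP)^2+t\big[(\Delta+2\sigma sP)^2-16\Delta P\big]-64\gamma s^2P^2\nonumber\\
&=(4-t)(\Delta\nu-2\sigma sP)^2+t(\Delta-\Psi_+)(\Delta-\Psi_-).\label{eq:factor}
\end{align}
Since $\Psi_+(t_0)=\Delta$, this gives $J(t_0)=0$. On the other hand,
\[
J(4)=4\Delta-16P(4)\big((2-s)\sigma-\gamma\big)<0
\]
by~\eqref{eq:side}. Hence $t_0<4$, so $\Psi_+'(t_0)=0$, and~\eqref{eq:factor} gives $J'(t_0)=0$. The degree of $J$ is at most two. Reading off its coefficient of $t^2$, we conclude that
\[
J(t)=2\sigma(2-\sigma)\big(s(1+\nu)-2\big)(t-t_0)^2 .
\]
As $J(4)<0$ and $\sigma<2$, it follows that
\begin{equation}\label{eq:Jneg}
J\le0\ \text{ on }\R,\qquad\theta:=\frac{2-s(1+\nu)}{2s\nu}>0 .
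\end{equation}
Let $t_-<0$ be the zero of $P$. Then $\Delta\,W(t_-)=J(t_-)<0$, which implies $\nu<1$. Thus $P$ and $W$ both have positive slope, and
\begin{equation}\label{eq:PW}
P=c_1W+c_2\qquad\text{with }c_1>0\text{ and }c_2=-c_1W(t_-)>0 .
\end{equation}

\emph{Step 2: the multipliers.} From now on, $t$ and $\delta$ are the functions of $z$ given by~\eqref{eq:delta}. Set
\[
E=\frac{\bar\delta}{2\nu+(1-\nu)\bar\delta},\qquad
m_1=\frac4sPE,\qquad
m_2=\frac{\sigma t-2\gamma\delta}{s\nu(1+\theta\delta)} .
\]
The squared modulus of the denominator of $E$ is $W$, so $WE=2\nu\bar\delta+(1-\nu)t\in\mathcal M$. By the conjugate of~\eqref{eq:geom}, $E\in\mathcal M$. Hence $m_1\in\mathcal M$ by~\eqref{eq:PW}. Next, the identity $(1+\theta)t=\bar\delta(1+\theta\delta)+\delta$ gives
\[
s\nu\,m_2=\frac{\sigma}{1+\theta}\,\bar\delta+\Big(\frac\sigma{1+\theta}-2\gamma\Big)\frac{\delta}{1+\theta\delta}.
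\]
Since $1+\theta=(2-s(1-\nu))/(2s\nu)\le1/(s\nu)$ and $P(t_0)\ge\gamma$,
\[
\frac\sigma{1+\theta}\ge\sigma s\nu=\frac{2\sigma^2P(t_0)}{(\beta-\alpha)^2}\ge2\gamma .
\]
Therefore $m_2\in\mathcal M$ as well.

We record three identities. The formula for $WE$, together with $\re\bar\delta=t/2$ and $\re\bar\delta^2=t^2/2-t$, yields
\begin{equation}\label{eq:E}
\re E=|E|^2=\frac tW,\qquad\re(\bar\delta E)=\frac{t}{2W}\big(t-(4-t)\nu\big).
\end{equation}
For $z\ne1$, we have $1/\delta+1/\bar\delta=1$, so $1/E=1+\nu-2\nu/\delta$ and
\begin{equation}\label{eq:2E}
2E-s=\frac{2s\nu E(1+\theta\delta)}{\delta}\ne0 .
\end{equation}

\emph{Step 3: a nonnegative form.} For $x,v,a\in\mathbb C$, put $p=x-v$, $b=v-a$, and
\[
F=t|x|^2-\sigma\re(\delta x\bar v)+\gamma|v|^2-\re\big[m_1(x-a/s)\bar a\big]-\re\big[m_2\,p\,\bar b\big].
\]
We claim that $F\ge0$ for every $z$ on the unit circle. If $z=1$, then $F=\gamma|v|^2$. Let $z\ne1$. Substituting $x=p+v$ and using $\re E=|E|^2$, we get
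\[
F=P\,\big|v-2\bar Ea/s\big|^2+t|p|^2+\re\Big[p\big((2t-\sigma\delta)\bar v-m_1\bar a-m_2\bar b\big)\Big].
\]
At $(p,v,a)=(0,2\bar E,s)$, the expression $v-2\bar Ea/s$ vanishes. So does the factor multiplying $p$ in the last term, since by~\eqref{eq:2E} it equals
\[
2E(2t-\sigma\delta-2P)-m_2(2E-s)=2E(\sigma\bar\delta-2\gamma)-2E(\sigma\bar\delta-2\gamma)=0 .
\]
Hence $F$ is unchanged when a complex multiple of $(0,2\bar E,s)$ is added to $(p,v,a)$. For this vector $b=2\bar E-s\ne0$, so it suffices to prove the claim when $b=0$. In that case $v=a$ and
\[
F=t|x|^2-\re\big[(\sigma\delta+m_1)x\bar a\big]+\Big(\gamma+\frac{\re m_1}s\Big)|a|^2 .
\]
Here $t>0$, and by~\eqref{eq:E} the discriminant is
\begin{align*}
|\sigma\delta+m_1|^2-4t\Big(\gamma+\frac{\re m_1}s\Big)
&=(\sigma^2-4\gamma)t+\frac{8\sigma P}{s}\re(\bar\delta E)+\frac{16P(P-t)}{s^2}|E|^2\\
&=\frac{t\,J(t)}{s^2W(t)} .
\end{align*}
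This is nonpositive by~\eqref{eq:Jneg}, which proves the claim.

\emph{Step 4: summation.} Extend the closed path periodically, put $\bv^k=G(\x^k)$, and use the notation of Lemma~\ref{lem:mult}. Then $\p^k=\x^k-\bv^k$ and $\bb^k=\bv^k-\ba^k$. The Fourier coefficients of $\x^k-\x^{k+1}$ are $\delta\hat\x$, so
\[
\frac1N\sum_{k=0}^{N-1}c(\x^k,\x^{k+1})=\sum_{z,i}\Big(t|\hat x_i|^2-\sigma\re\big(\delta\hat x_i\overline{\hat v_i}\big)+\gamma|\hat v_i|^2\Big).
\]
By Step~3, the right-hand side is at least the sum of the two expressions in Lemma~\ref{lem:mult}, taken with $m_1$ and $m_2$, respectively. Both are nonnegative.
\end{proof}

\subsection{Convergence}

We apply Proposition~\ref{prop:loop} to an interval that contains $[\alpha,\beta]$ in its interior. Each step of the algorithm then has a negative cost unless the residual is zero, while a trajectory can be completed to a closed path at a bounded cost.

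\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
\emph{Enlarging the interval.} By continuity of $\Theta$, we may decrease $\alpha$ slightly and assume that $\alpha<\beta$. Conditions~\eqref{eq:side} hold for every pair $(\alpha',\beta)$ with $0\le\alpha'\le\alpha$. Indeed, $\alpha'+\beta<2$, and $s\le2-\beta/2$ gives $(2-s)(\alpha'+\beta)-\alpha'\beta\ge\beta(\beta-\alpha')/2$. The right-hand side of the second condition is therefore at least
\[
2\beta(2-\alpha')(\beta-\alpha')\ge4(\beta-\alpha')^2>s^2(\beta-\alpha')^2 .
\]
By compactness and continuity, there is $\beta_0\in\,]\beta,\min\{2,2/s\}[$ such that~\eqref{eq:side} holds for all pairs $(\alpha',\beta_0)$ with $0\le\alpha'\le\alpha$, and $\Delta<\Theta$ holds for $(\alpha,\beta_0)$. For the pair $(\alpha',\beta_0)$ with $\alpha'\to0$, we have $\Theta\le\Psi_+(\alpha')=O(\alpha')$, whereas $\Delta\to s^2\beta_0^2$. Hence $\Delta=\Theta$ for some pair $(\alpha_0,\beta_0)$ with $0<\alpha_0<\alpha$.

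Let $c$ be the cost~\eqref{eq:cost} for this pair, to which Proposition~\ref{prop:loop} applies. Put $1/C=(\alpha-\alpha_0)(\beta_0-\beta)$. Every step of~\eqref{eq:iter} satisfies
\begin{equation}\label{eq:step}
c(\x^k,\x^{k+1})=\big\langle G(\x^k),(\Lambda^k-\alpha_0\Id)(\Lambda^k-\beta_0\Id)G(\x^k)\big\rangle\le-\frac1C\|G(\x^k)\|^2 .
\end{equation}

\emph{Closing a trajectory.} Fix $T$, and let $\x^*$ be the point of $S$ nearest to $\x^0$. The sequence defined by $\y^0=\x^T$ and $\y^{j+1}=\y^j-\beta G(\y^j)$ converges to some $\y^\infty\in S$, by the classical result recalled in the introduction. For $j\ge1$, complete $\x^0,\dots,\x^T$ to a closed path as follows.
\begin{enumerate}
\item Follow $\y^0,\dots,\y^j$. By~\eqref{eq:step}, the cost is nonpositive.
\item Jump to $\y^\infty$. The cost tends to zero as $j\to\infty$.
\item Move to $\x^*$ in $j$ equal steps along a segment. Since $S$ is convex and $G$ vanishes on it, the cost is $\|\y^\infty-\x^*\|^2/j$.
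\item Jump to $\x^0$. The cost is $\dist(\x^0,S)^2$.
\end{enumerate}
The total cost is nonnegative. Letting $j\to\infty$ and using~\eqref{eq:step}, we obtain $\sum_{k<T}\|G(\x^k)\|^2\le C\dist(\x^0,S)^2$. This proves~\eqref{eq:sum}.

\emph{Bounded solution sets.} Let $\Phi=f+g$ and $\p^k=R(\x^k)$. The vectors $\bu^k=G(\x^k)-\nabla f(\x^k)+\nabla f(\p^k)$ belong to $\partial\Phi(\p^k)$ and tend to zero. They satisfy $\Phi(\p^k)-\Phi(\x^*)\le\|\bu^k\|\,\|\p^k-\x^*\|$. If $S$ is bounded, the convex function $\Phi$ grows at least linearly at infinity, so $\{\p^k\}$ is bounded. Then $\{\x^k\}$ is bounded too, and its cluster points are zeros of $G$. Hence $\dist(\x^k,S)\to0$.

\emph{Piecewise-affine residuals.} If $G$ is piecewise affine (with finitely many pieces), Robinson's theorem on polyhedral multifunctions~\cite{Rob} provides $K>0$ such that $\dist(\x,S)\le K\|G(\x)\|$ whenever $\|G(\x)\|$ is small enough. Let $r_k=\sum_{j\ge k}\|G(\x^j)\|^2$. Applying~\eqref{eq:sum} from index $k$ gives $r_k\le CK^2(r_k-r_{k+1})$ for all large $k$, so $r_k$ decays geometrically. Since $\|\x^{k+1}-\x^k\|\le\sqrt{r_k}$, the iterates converge R-linearly, and their limit is a zero of $G$.
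\end{proof}

\subsection{The closed forms}\label{sec:closed}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
For $s=1$, we have $k_1=k_0$. By~\eqref{eq:rho}, the inequality $\Psi_+\le\Delta$ reads
\begin{equation}\label{eq:cubic}
8\gamma\rho^2(\rho+k_2)\le\Delta(\rho^2-k_0).
\end{equation}
Every solution $\rho>0$ of~\eqref{eq:cubic} corresponds to some $t\in\,]0,4]$. Indeed, it has $\rho^2>k_0\ge(\beta-\alpha)/2$, and $k_2\ge1/2$, so that $t=\gamma/(\rho^2-k_0)\le\Delta/(4\rho^2)\le1/2$. By Theorem~\ref{th:main}, the interval is thus safe exactly when
\[
8\gamma\rho^3-B\rho^2+k_0\Delta>0\quad\text{for all }\rho>0,\qquad\text{where }B=\Delta-2\gamma(4-\sigma).
\]
If $B\le0$, both this condition and~\eqref{eq:one} hold. If $B>0$, the minimum of the cubic is $k_0\Delta-B^3/(432\gamma^2)$, and its positivity is~\eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $\alpha=\beta/\kappa$ and $t=\gamma u$. Then
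\[
\Psi_+/\gamma=8(1+k_0u)\big(k_2+\sqrt{k_1+s^2/u}\big)\le\psi(u):=8(1+u)\big(1+\sqrt{1+s^2/u}\big).
\]
With $r=\sqrt{1+s^2/u}-1$, we have $\psi=8(2+r+s^2/r)$. The minimum of $\psi$ is therefore $16(1+s)$, attained at $u=s/(2+s)$, where $t<4$. Hence $\Theta/\gamma\le16(1+s)$ for every $\beta\le1$.

As $\beta\to0$, the number $\underline k=\min\{k_0,k_1,k_2\}$ tends to $1$, and $\Psi_+/\gamma\ge\underline k^2\psi$ once $\underline k>0$. Thus $\Theta/\gamma\to16(1+s)$. Also, $s\le2-\beta/2$ for small $\beta$. Finally, $\Delta/\gamma=s^2(\kappa-1)^2/\kappa$ increases with $\kappa$ and equals $16(1+s)$ at $\kappa=\kappa^*(s)$. Both claims now follow from Theorem~\ref{th:main}.
\end{proof}

\section{Example}\label{sec:example}

Take the usual step size $\tau=1/L$ and weights with eigenvalues in $[1/\kappa,1]$. Criterion~\eqref{eq:one} becomes
\[
(\kappa^2-8\kappa+3)^3<216\,\kappa(\kappa-1)^3 .
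\]
For $\kappa=24$, the two sides are $57\,960\,603$ and $63\,073\,728$. So every sequence of weights with eigenvalues in $[1/24,1]$ solves every lasso problem at a linear rate. For $\kappa=25$, the two sides are $78\,402\,752$ and $74\,649\,600$, and the guarantee is lost.

The failure for $\kappa=25$ can be made periodic. With $z=e^{2\pi i/40}$, we find $t\approx0.02462$, $\rho\approx1.451$, and $\Psi_+(t)\approx0.908$, while $\Delta=0.9216$. Thus~\eqref{eq:choice} holds, and the construction of Section~\ref{sec:lasso} produces weights and iterates that repeat every $40$ steps.

Scaling all the weights down helps only a little. By Corollary~\ref{cor:ratio}, enough damping makes any ratio below $\kappa^*(1)=17+12\sqrt2\approx33.97$ safe, and no amount of damping makes the ratio $34$ safe.

\subsection{Appraisal}

The existence of nontrivial safe intervals depends on $R$ coming from a minimization problem. In the generality of~\cite[Theorem 1]{SBA}, there are none. To see this, let $\alpha<\beta$, let $R$ be the firmly nonexpansive map $x\mapsto\frac12(1+e^{i\phi})x$ on $\mathbb C$, and let $x^k=e^{ik\sigma\phi/4}$. The quotient $(x^k-x^{k+1})/G(x^k)$ does not depend on $k$ and tends to $\sigma/2$ as $\phi\to0$. By Lemma~\ref{lem:ball}, this nonconvergent sequence satisfies~\eqref{eq:iter} for small $\phi>0$.

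The threshold also lies beyond what a descent argument for the forward--backward envelope provides. For twice-differentiable $f$, the gradient of that envelope is $\tau^{-1}(\Id-\tau\nabla^2f)G$~\cite{STP}. Adding the largest angles through which $\Lambda^k$ and $\Id-\tau\nabla^2f$ can turn a vector guarantees a descent direction under the first condition below, where $\kappa=\beta/\alpha>1$. The condition $\kappa<\kappa^*(s)$ is equivalent to the second:
\[
s<\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2},\qquad\qquad s<\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}.
\]
The first never holds for $\tau\ge1/L$.

Finally, Lemma~\ref{lem:ball} turns the theorem into a safeguard that needs no function values and no memory. A proposed step $\bd=\x^k-\x^{k+1}$, obtained for instance from a Newton system, can be projected onto the ball that has the segment from $\alpha G(\x^k)$ to $\beta G(\x^k)$ as a diameter. Under the hypotheses of Theorem~\ref{th:main}(ii), its conclusions hold whatever steps are proposed. Part~(i) shows how large this ball can be.

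\section{Conclusions}\label{sec:concl}

For $\beta\le1$ and $\tau L\le2-\beta/2$, we found the exact eigenvalue bounds under which the residual of the operator-weighted forward--backward method tends to zero with no condition on the variation of the weights. The worst case is a lasso problem with eight variables. Two questions are not settled here. For $2-\beta/2<\tau L<2$, we proved that $\Delta<\Theta$ is necessary, but not that it is sufficient. For safe intervals, we proved convergence of the iterates to a single point only when the solution is unique or the residual is piecewise affine.

\end{document}
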